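\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Exp}{\mathrm{Exp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Guarantees of TextSeal2: Short Proofs\\ with Gaussian Splitting and a Triangular Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a short proof of the calibration theorem of the TextSeal2 watermark (Sander et al., 2026): the entropy that the key removes from a token grows continuously and strictly with the coupling strength $\rho$, from zero to the token's full entropy.
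The original proof argues separately for monotonicity, strictness and continuity.
We obtain all three from one inequality and a check at each endpoint.
The inequality says that equal increases of $\rho^2$ remove more entropy when $\rho$ is larger, and it follows from the chain rule once the Gaussian input is split into independent summands.
We also simplify the proof of the scheme's other central guarantee, the exactness of its residual race under speculative decoding.
The probability of a whole round is a triangular determinant, so memorylessness is not needed, and we prove the validity of block verification instead of citing it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A watermark makes generated text recognisable by tying each sampled token to a secret key.
A stronger tie helps detection and leaves less diversity, so a provider needs a parameter that sets this trade-off exactly.
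The provider also needs the text to keep the model's law when decoding is accelerated.

Sander et al.~\cite{textseal2} prove both properties for TextSeal2.
Their Theorem~1 states that \textit{(a)} every entropy budget is met by exactly one coupling strength $\rho$.
Their Proposition~1 states that \textit{(b)} the residual race keeps the acceptance and the output law of block verification.
The first is the paper's only theorem and our main subject.
The second is the guarantee highlighted in its abstract, so we treat it as well.

Both original proofs spend their effort on conditional laws: that of the token given the key in \textit{(a)}, and that of the leftovers given the drafts in \textit{(b)}.
Neither law has to be analysed.
We prove both results at full strength, using no lemma of~\cite{textseal2} (Table~\ref{tab:main}):
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Gaussian splitting} (Section~\ref{subsec:entropy}).
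As a function of $\rho^2$, the entropy removed has nondecreasing increments.
It is then enough to see that the first increment is positive and that the last one is small.
Convexity in $\rho^2$ comes with the proof.
\item \textbf{One determinant per round} (Section~\ref{subsec:race}).
The lane lengths that produce given drafts and a given last token form a cone, whose probability is read off the diagonal of a triangular matrix.
A product form of the stopping law then gives the law of the text.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{How each claim is obtained. The first three rows make up Theorem~\ref{thm:entropy}; the last three belong to Proposition~\ref{prop:race}.}
\label{tab:main}
\begin{tabular}{p{2.5cm}p{6.5cm}p{5.6cm}}
\toprule
Claim & Sander et al.~\cite{textseal2} & This paper \\
\midrule
Monotone & degraded key, identification of two joint laws, data processing & no separate step \\
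Strict & equality case of data processing, through conditional independence & left side of \eqref{eq:sandwich} \\
Continuous & continuity of the token's conditional law at every $\rho$, then of its mean entropy & right side of \eqref{eq:sandwich} \\
\midrule
Law of a round & leftover lemma, conditioning on the drafts, leftover lemma again & the determinant \eqref{eq:cone} \\
Zero mass & a lemma with a case analysis & read off Lemma~\ref{lem:product} \\
Law of the text & cited from \cite[Theorem~1]{sun} & average of Lemma~\ref{lem:product} \\
\bottomrule
\end{tabular}
\end{table}

\section{Background \& Related work}
\label{sec:background}

\paragraph{Gumbel-max watermarking~\cite{aaronson}.}
Let $\vec p$ be a next-token law on a finite vocabulary $\V$.
A \emph{race} gives token $v$ a lane of length $E_v$ and the speed $p_v$, and emits $\argmin_v E_v/p_v$; a lane of speed zero never finishes.
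For i.i.d.\ $\Exp(1)$ lengths, ties have probability zero and $v$ wins with probability
\begin{equation}
\label{eq:race}
\int_0^\infty p_v e^{-p_v t}\prod_{v'\ne v}e^{-p_{v'}t}\,dt=p_v .
\end{equation}

\paragraph{Gaussian copula~\cite{automark,textseal2}.}
A \emph{window} consists of the last $k$ tokens.
As in~\cite{textseal2}, the pseudo-random function is ideal: at each window, two keys supply values $R^{(1)}_v,R^{(2)}_v$, all independent and uniform.
With $\Phi$ the standard normal CDF and $\eta$ a fresh standard Gaussian vector, TextSeal2 sets
\begin{equation}
\label{eq:copula}
A_v=\frac{\Phi^{-1}(R^{(1)}_v)+\Phi^{-1}(R^{(2)}_v)}{\sqrt2},\qquad
Z=\rho A+\sqrt{1-\rho^2}\,\eta,\qquad E_v=-\ln\Phi(Z_v).
\end{equation}
The virtual key $A$ (written $G^\star$ in~\cite{textseal2}) and the input $Z$ are standard Gaussian.
Hence the $E_v$ are i.i.d.\ $\Exp(1)$, and the winner $X$ has law $\vec p$ for every $\rho\in[0,1]$.
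The detector gives a token $x$ the score $-\ln\Phi(-A_x)$.
The \emph{entropy removed} is the mutual information
\[
\Delta(\rho;\vec p)=I(A;X)=H(\vec p)-H(X\mid A).
\]

\paragraph{Information inequalities.}
We use three textbook facts~\cite{cover}.
The first is the chain rule $I(U,V;X)=I(U;X)+I(V;X\mid U)$.
The second is that mutual information, conditional or not, is nonnegative, with $I(V;X)=0$ only if $V$ and $X$ are independent.
The third is Fano's inequality: if a function of $A$ differs from $X$ with probability $\alpha$, then $H(X\mid A)\le H(\alpha,1-\alpha)+\alpha\ln|\V|$.

Splitting a Gaussian to study increments of mutual information is a classical device, used for example by Guo, Shamai and Verd\'u~\cite{guo}.
It is also standard that revealing one independent input makes another more informative about the output.
The convexity that results can alternatively be derived by stochastic calculus, from the martingale property of F\"ollmer's drift~\cite{lehec,eldan}.

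\paragraph{Block verification~\cite{sun}.}
In a round of speculative decoding~\cite{leviathan,chen}, a small model proposes drafts $d=(d_1,\dots,d_N)$.
Let $\vec q_i$ and $\vec p_i$ be the laws of the drafter and of the target after the current text and $d_{<i}$.
Only drafts with all $q_{i,d_i}>0$ are considered.
Put $c_0=1$ and, for $i\le N$,
\begin{equation}
\label{eq:block}
c_i=\min\Big(1,\;c_{i-1}\frac{p_{i,d_i}}{q_{i,d_i}}\Big),\quad
u_{i,v}=(c_{i-1}p_{i,v}-q_{i,v})_+,\quad
z_i=\sum_v u_{i,v},\quad
b_i=z_i+1-c_{i-1}.
\end{equation}
Let $h_i=z_i/b_i$, or $1$ if $b_i=0$, and let $\vec r_i=\vec u_i/z_i$, or any law if $z_i=0$.
At the bonus position, $h_{N+1}=c_N$, $\vec r_{N+1}=\vec p_{N+1}$ and $\vec u_{N+1}=c_N\vec p_{N+1}$.
Block verification tosses independent coins with success probabilities $h_1=1,h_2,\dots,h_{N+1}$.
It stops at the last success $J$, draws $Y\sim\vec r_J$, and emits $d_{<J}\,Y$.
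Given $d$, the pair $(J,Y)$ thus has the law
\begin{equation}
\label{eq:pi}
\pi_{i,v}=r_{i,v}\,h_i\prod_{j=i+1}^{N+1}(1-h_j).
\end{equation}
Sun et al.\ show that $d_{\le i}$ is kept with conditional probability $c_i$, and that the residual supplies the missing target mass~\cite[Lemma~3 and Theorem~1]{sun}.
Our Lemma~\ref{lem:product} is a pathwise form of their identity, and \eqref{eq:balance} is their mass balance.
Validity has since been characterised through telescoping budgets~\cite{thomas} and derived from the law of the next token at a reached position~\cite{zhao}; we conclude in the latter way.

\paragraph{The residual race~\cite{textseal2}.}
TextSeal2 replaces the coins by a race.
Each position $i\le N+1$ reads a row of lengths $E_{i,v}$ from \eqref{eq:copula} at its window, and
\begin{equation}
\label{eq:relay}
d_i=\argmin_v\frac{E_{i,v}}{q_{i,v}},\quad
\tau_i=\frac{E_{i,d_i}}{q_{i,d_i}}\quad(i\le N),\qquad
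(J,Y)=\argmin_{(i,v):\,\pi_{i,v}>0}\frac{E_{i,v}-\tau_iq_{i,v}}{\pi_{i,v}},
\end{equation}
with nothing subtracted in row $N+1$.
The last numerators are the \emph{leftovers}.
Under the \emph{window rule}, a position takes fresh uniform values if its window has already been raced, even by a discarded position or within the same round.
The analysis in~\cite{textseal2} rests on the memorylessness of leftovers, which AutoMark~\cite{automark} had applied to repeated windows.

\paragraph{Races as volumes.}
For a single race, it is known that the winning regions are simplices whose relative volumes are determinants; see Chow~\cite[Section~2.3]{chow} and the sampling scheme of Dempster~\cite{dempster}.
Alberts and Cator~\cite[Lemma~6.1]{alberts} use the corresponding change of variables for exponential weights on a simplicial cone.
We apply this idea to the $N+1$ dependent races of a round at once.

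\section{The two guarantees}
\label{sec:results}

\subsection{Controlling entropy through Gaussian splitting}
\label{subsec:entropy}

\begin{theorem}[Calibration; Theorem~1 of~\cite{textseal2}]
\label{thm:entropy}
Let $H(\vec p)>0$.
Then $\Delta(\cdot\,;\vec p)$ is a continuous, strictly increasing bijection from $[0,1]$ onto $[0,H(\vec p)]$; call its inverse $\rho^\star(\cdot\,;\vec p)$.
At an unused window with next-token law $\vec p^{(t)}$ and budget $\delta_t\in[0,H(\vec p^{(t)})]$, the choice $\rho_t=\rho^\star(\delta_t;\vec p^{(t)})$ removes exactly $\delta_t$, emits a token of law $\vec p^{(t)}$, and requires no change to the detector.
\end{theorem}

Write $F(s)=\Delta(\sqrt s;\vec p)$.
This is the information about the token carried by a Gaussian summand that holds a share $s$ of the variance of $Z$.
A further independent summand of variance $\varepsilon$ adds $F(s+\varepsilon)-F(s)$, and it adds least when revealed first and most when revealed last:
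\begin{equation}
\label{eq:sandwich}
F(\varepsilon)\;\le\;F(s+\varepsilon)-F(s)\;\le\;F(1)-F(1-\varepsilon).
\end{equation}
The left side is positive because the summand can change the winner.
The right side vanishes as $\varepsilon\to0$ because a small summand rarely does.
Appendix~\ref{app:entropy} gives the proof.

\subsection{Speculative decoding through one determinant}
\label{subsec:race}

\begin{proposition}[Exactness; Proposition~1 of~\cite{textseal2}]
\label{prop:race}
Assume that the keyed values read in a round are i.i.d.\ uniform, independent between positions and of earlier rounds, and that the copula noise is independent.
\textup{(i)} The triple $(d,J,Y)$ of \eqref{eq:relay} is distributed as in block verification. In particular, $(J,Y)\sim\vec\pi$ given $d$, and the round length and acceptance are unchanged in law.
\textup{(ii)} The text has the target's law.
\textup{(iii)} The window rule ensures the assumption, so the text is distortion-free over keys.
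\end{proposition}

Appendix~\ref{app:race} runs the round backwards.
It fixes the winners and rebuilds the lane lengths from the durations of the races and the distances left at the end.
This map is linear and triangular, and it preserves total length, so its determinant $q_{1,d_1}\cdots q_{N,d_N}\pi_{J,Y}$ is the probability of those winners.
For (ii), Appendix~\ref{app:block} shows that each discarded draft enters $\vec\pi$ through a factor of mean one, which disappears on averaging.

\section{Conclusion}

TextSeal2's calibration theorem reduces to the inequality \eqref{eq:sandwich}, which also shows that the entropy removed is convex in $\rho^2$.
The exactness of its residual race reduces to a determinant and a product formula.

\paragraph{Limitations.}
The two statements are due to Sander et al., and the tools are classical; our contribution is the shorter route.
We keep their assumption of an ideal pseudo-random function.
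We do not revisit their bounds on acceptance and on detection evidence, or their experiments.

\appendix
\section{Proofs}

Appendix~\ref{app:entropy} is the whole proof of Theorem~\ref{thm:entropy}.
Appendices~\ref{app:block} and~\ref{app:race} prove Proposition~\ref{prop:race} and do not depend on it.

\subsection{Entropy removed}
\label{app:entropy}

\noindent\textbf{Theorem~\ref{thm:entropy} (restated).}
\emph{If $H(\vec p)>0$, then $\Delta(\cdot\,;\vec p)$ increases continuously and strictly from $0$ to $H(\vec p)$. Inverting it at an unused window meets the budget exactly and changes neither the token's law nor the detector.}

\begin{proof}
Let $f(Z)$ be the winner of the race on input $Z$, and $F(s)=\Delta(\sqrt s;\vec p)$.
The token is independent of $A$ at $\rho=0$ and determined by $A$ at $\rho=1$, so $F(0)=0$ and $F(1)=H(\vec p)$.

\emph{Step 1: increments grow.}
Write $X=f(U+V+W+W')$ with independent centred Gaussian vectors of covariances $s$, $\varepsilon$, $w$ and $1-s-\varepsilon-w$ times the identity.
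A group of these summands with total variance $a$ has mutual information $F(a)$ with $X$, because $X$ depends on the group only through its sum.
Since $V$ is independent of $(U,W)$, the chain rule gives
\begin{equation}
\label{eq:increments}
F(s+\varepsilon)-F(s)=I(V;X,U)\;\le\;I(V;X,U,W)=F(s+w+\varepsilon)-F(s+w).
\end{equation}
So every increment of length $\varepsilon$ lies between the first and the last, which is \eqref{eq:sandwich}.

\emph{Step 2: the two ends.}
Let $\varepsilon>0$ and pick $v$ with $0<p_v<1$.
As $V_v\to+\infty$, lane $v$ shrinks to length $0$, so $\Prob(X=v\mid V_v)\to1\ne p_v$.
Hence $F(\varepsilon)=I(V;X)>0$, and $F$ is strictly increasing by \eqref{eq:sandwich}.

Almost surely the race on $A$ has no tie, so $f$ is constant near $A$.
Thus $X=f(\rho A+\sqrt{1-\rho^2}\,\eta)$ equals $f(A)$ with probability tending to $1$ as $\rho\to1$.
By Fano's inequality, $F(1)-F(\rho^2)=H(X\mid A)\to0$, and $F$ is continuous by \eqref{eq:sandwich}.

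\emph{Conclusion.}
The map $\rho\mapsto F(\rho^2)$ is the claimed bijection.
Given the prefix, $\rho_t$ is a constant, and at an unused window $A$ and $\eta$ are still independent standard Gaussians.
So the entropy removed is $\delta_t$, and the token has law $\vec p^{(t)}$ by \eqref{eq:race}.
The score $-\ln\Phi(-A_x)$ does not contain $\rho_t$.
\end{proof}

The two facts about the race in Step~2, that a large coordinate wins and that ties do not occur, also appear in~\cite{textseal2}.
Step~1 lets us use each at one endpoint only.

\begin{remark}[Convexity]
Taking $w=\varepsilon$ in \eqref{eq:increments} shows that the continuous function $F$ is midpoint convex, hence convex.
In particular, $\Delta(\rho;\vec p)\le\rho^2H(\vec p)$: a constant coupling removes at most a fraction $\rho^2$ of any token's entropy.
\end{remark}

\subsection{Block verification}
\label{app:block}

For $i\le N$, put $\lambda_i=(1-c_i)/b_i$, or $1$ if $b_i=0$.
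It is a function of $d_{\le i}$.

\begin{lemma}[Product form of the stopping law]
\label{lem:product}
Given $d_{<i}$, the factor $\lambda_i$ has mean $1$ under $d_i\sim\vec q_i$.
If $(J,Y)\sim\vec\pi$ given $d$, then, with empty products equal to $1$,
\begin{equation}
\label{eq:product}
\Prob(J\le i\mid d)=(1-c_i)\,\lambda_{i+1}\cdots\lambda_N\quad(i\le N),\qquad
\pi_{i,v}=u_{i,v}\,\lambda_i\cdots\lambda_N\quad(i\le N+1).
\end{equation}
In particular, $\pi_{i,d_i}=0$ for $i\le N$.
\end{lemma}

\begin{proof}
Let $c_i(v)$ be the value of $c_i$ when $d_i=v$, taken to be $0$ if $q_{i,v}=0$.
The identity $\min(x,y)+(x-y)_+=x$ gives
\begin{equation}
\label{eq:balance}
q_{i,v}\,c_i(v)+u_{i,v}=c_{i-1}\,p_{i,v}.
\end{equation}
Summing over $v$ shows that $b_i$ is the mean of the nonnegative variable $1-c_i$.
So $\lambda_i$ has mean $1$ and $b_i\lambda_i=1-c_i$, even if $b_i=0$.
Multiplying $(1-h_i)b_i=1-c_{i-1}$ and $h_ib_i=z_i$ by $\lambda_i$ yields
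\[
(1-h_i)(1-c_i)=(1-c_{i-1})\lambda_i,\qquad h_i(1-c_i)=z_i\lambda_i .
\]
Starting from $1-h_{N+1}=1-c_N$, the first relation turns $\Prob(J\le i\mid d)=\prod_{j>i}(1-h_j)$ into the first formula of \eqref{eq:product}.
The second relation then turns \eqref{eq:pi} into the second formula.
Finally, $u_{i,d_i}>0$ forces $c_i=1$ and $b_i>0$, hence $\lambda_i=0$.
\end{proof}

\subsection{Exactness of the residual race}
\label{app:race}

\noindent\textbf{Proposition~\ref{prop:race} (restated).}
\emph{With independent values at all positions of all rounds, \textup{(i)} $(d,J,Y)$ is distributed as in block verification and \textup{(ii)} the text has the target's law. \textup{(iii)} The window rule provides this independence.}

\begin{proof}
Condition on the earlier rounds.
By \eqref{eq:copula}, the array $E=(E_{i,v})$ has density $\exp(-\sum_{i,v}E_{i,v})$ on the positive orthant.

\emph{(i) One cone per outcome.}
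Fix drafts $d$ and a lane $(j,y)$ with $\pi_{j,y}>0$.
By Lemma~\ref{lem:product}, $\vec\pi$ vanishes on the draft lanes $(i,d_i)$, so $(j,y)$ is not one of them.
View $\vec q_i$ as a vector on all lanes that is zero outside row $i$, let $\vec e_\ell$ be the unit vector of lane $\ell$, and define
\[
Mt=\sum_{i\le N}t_{i,d_i}\,\vec q_i\;+\;t_{j,y}\,\vec\pi\;+\sum_{\text{other lanes }\ell}t_\ell\,\vec e_\ell .
\]
List the draft lanes first, then $(j,y)$, then the others.
In this order $M$ is lower triangular.
Its columns are probability vectors, so $Mt$ and $t$ have the same sum of coordinates.
Substituting $E=Mt$ gives
\begin{equation}
\label{eq:cone}
\Prob\big(E\in\{Mt:t>0\}\big)=\det M\int_{t>0}e^{-\sum_\ell t_\ell}\,dt=q_{1,d_1}\cdots q_{N,d_N}\,\pi_{j,y}.
\end{equation}
On this cone, $E_{i,v}\ge t_{i,d_i}q_{i,v}$ for $i\le N$, with equality exactly at $v=d_i$.
So the draft races return $d_1,\dots,d_N$ in turn, with $\tau_i=t_{i,d_i}$.
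The leftovers are then $t_{j,y}\vec\pi+\sum_{\text{other }\ell}t_\ell\vec e_\ell$, and $(j,y)$ wins the last race.
The outcome $(d,j,y)$ therefore has probability at least \eqref{eq:cone}, which is its probability under block verification.
These lower bounds sum to $1$, so all are equalities.

\emph{(ii) The next token.}
By (i), Lemma~\ref{lem:product} applies.
Averaging out the factors $\lambda$ in \eqref{eq:product}, last one first, gives
\[
\Prob(J>i\mid d_{\le i})=c_i,\qquad \Prob(J=i,\,Y=v\mid d_{<i})=u_{i,v}.
\]
The $i$-th token of a round is a kept draft or the last token.
So \eqref{eq:balance}, or the definition of $\vec u_{N+1}$ when $i=N+1$, gives
\[
\Prob(J\ge i\text{ and the $i$-th emitted token is }v\mid d_{<i})=c_{i-1}\,p_{i,v}.
\]
This is proportional to $p_{i,v}$.
Hence, given the earlier rounds and given that the current round emits $d_{<i}$ and continues, its next token has the target law $\vec p_i$.
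Averaging over the earlier rounds compatible with a given prefix, each token of the text has the target's law given its predecessors.

\emph{(iii) Window rule.}
The values read so far determine the next window.
The rule then reads either keyed values that have never been read or newly drawn ones.
In both cases the new values are i.i.d.\ uniform given everything read before, and the copula noise is fresh.
\end{proof}

\end{document}
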